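# THE BEST DEGREE FOR VARIABLE KNOT SPLINE DENSITY ESTIMATES WHEN THE DENSITY MAY VANISH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A spline of degree $2r-1$ is passed through the sample c.d.f. at every $k$th order statistic, $k$ nonrandom, and is differentiated. Its end derivatives are the true ones or are set to zero. We find the exact order of the largest mean square error at a fixed interior point, over all densities on $[0,1]$ with $\|f^{(m)}\|_p\le M$. If $\beta=m-1/p>0$, and $M$, $k$ and $n/k$ exceed certain constants, the order is

$$\frac1k+\Big(\frac kn\Big)^{2\gamma},\qquad \gamma=1-\max\Big\{\frac{\max(r-1,1)}{\beta+1},\ \frac1{2r+1}\Big\}.$$

By this criterion cubic splines are strictly better than splines of every higher odd degree when $\beta<9$, and the best odd degree is $\sqrt{2\beta}+O(1)$. No degree and no amount of smoothness gives the rate $n^{-2/3}$. We also exhibit a fixed Lipschitz density for which the quintic estimate converges, on an interval where the density is zero, to a function with a false mode.

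## 1. Introduction and Summary

This note concerns the density estimate of Wahba [12] (see also [15]). It is the derivative of a cubic spline which agrees with the sample c.d.f. at every $k$th order statistic. We determine how well this estimate, and its analogue of any odd degree, can do when the density is assumed smooth but is not assumed positive.

Let $m\ge1$ be an integer, let $1\le p\le\infty$, and suppose that

$$\beta=m-1/p>0 .$$

Write $W_p^{(m)}$ for the functions on $[0,1]$ with $f^{(m-1)}$ absolutely continuous and $f^{(m)}\in\mathcal L_p$. Let $\mathcal F$ be the set of probability densities in $W_p^{(m)}$ with $\|f^{(m)}\|_p\le M$. Suitable kernel estimates satisfy

$$\sup_{f\in\mathcal F}E(\hat f_n(x)-f(x))^2\le D\,n^{-2\beta/(2\beta+1)},\tag{1.1}$$

and no estimate has a larger exponent [13]. For $m\le3$ and certain $p$, (1.1) also holds for a version of the histospline of Boneva, Kendall and Stefanov [1], whose knots are equally spaced [14].

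For knots at order statistics, the rate in (1.1) was obtained in [12], for $m\le3$ and certain $p$, under the added hypothesis $f\ge\lambda>0$. This hypothesis is imposed near $x$ if $m=1$, and everywhere if $m=2,3$. That report leaves open the choice between the two kinds of knots. It also suggests that for $m>3$ one should pass to quintic or higher degree splines. With equal bins, raising the degree does improve the rate for smooth densities (Minnotte [8]).

What happens if the positivity hypothesis is dropped? Fix $x\in(0,1)$ and a sufficiently large $M$. Let $R$ be the left side of (1.1) for the variable knot estimate of degree $2r-1$, and put

$$\sigma=\max(r-1,1),\qquad \gamma=1-\max\Big\{\frac{\sigma}{\beta+1},\frac1{2r+1}\Big\}.\tag{1.2}$$

We prove that, when $k$ and $n/k$ exceed certain constants,

$$c\Big[\frac1k+\Big(\frac kn\Big)^{2\gamma}\Big]\le R\le C\Big[\frac1k+\Big(\frac kn\Big)^{2\gamma}\Big].\tag{1.3}$$

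For the upper bound, the end derivatives of the spline are the true ones, as in the proofs of [12], or are zero. The lower bound also allows them to be estimated.

If $\gamma>0$, the best $k=o(n)$ gives $R$ the order $n^{-2\gamma/(2\gamma+1)}$. The table shows the exponent $2\gamma/(2\gamma+1)$ for $p=\infty$. A dash means that $R$ does not tend to zero.

| $m$ | 1 | 2 | 3 | 4 | 5 | 9 | 13 |
|---|---|---|---|---|---|---|---|
| degree 1 | 1/2 | 4/7 | 4/7 | 4/7 | 4/7 | 4/7 | 4/7 |
| degree 3 | 1/2 | 4/7 | 3/5 | 8/13 | 8/13 | 8/13 | 8/13 |
| degree 5 | – | 2/5 | 1/2 | 6/11 | 4/7 | 8/13 | 12/19 |
| degree 7 | – | – | 1/3 | 4/9 | 1/2 | 7/12 | 11/18 |
| exponent in (1.1) | 2/3 | 4/5 | 6/7 | 8/9 | 10/11 | 18/19 | 26/27 |

Thus the theorem of [12] cannot be extended to all of $\mathcal F$, and on $\mathcal F$ equally spaced knots are better wherever [14] applies. Does a higher degree help? It does harm until $\beta$ reaches 9, and the best degree grows only like $\sqrt{2\beta}$.

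The harm comes from gaps in the support. A polynomial of degree $2r-1$ can vanish to order $r-1$ at both ends of a gap and still be large inside it. The spline receives no data from the gap, and reproduces such a polynomial. Our upper bound shows that, apart from sampling error, the only other effect that matters is the ordinary approximation error near a zero of $f$.

Two related phenomena are known. Nearest neighbor estimates have a large bias where the density is small; see Mack and Rosenblatt [7]. Zhao and Lai [16] note that their uniform bound for these estimates in one dimension falls short of the minimax rate. Also, spline interpolation can be unstable on irregular meshes (de Boor [3]), although the derivative of order $r-1$ converges without mesh ratio restrictions (Volkov [11]). Our contribution is to find exactly how much instability the quantiles of a smooth density can produce. The main outside tool is Shadrin's theorem [10], in the local form given by Passenbrunner and Shadrin [9]. We do not treat data-dependent $k$ or unequally spaced ranks.

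Section 2 defines the estimate. Section 3 proves the upper bound. Section 4 proves the lower bounds, gives the example of a false mode, and ends with the main theorem.

## 2. Definition of the Estimate of Degree $2r-1$

Let $t_1<\dots<t_n$ be the order statistics of a sample from $f$, and let $F$ be the true c.d.f. As in [12] we take $n+1=Nk$ with $N$ an integer. This can be arranged by ignoring fewer than $k$ observations. Put

$$\delta=\frac1N=\frac k{n+1},\qquad s_0=0,\quad s_j=t_{jk}\ \ (0<j<N),\quad s_N=1 .$$

The $s_j$ are the *knots*. The intervals $I_j=[s_{j-1},s_j]$, of lengths $h_j$, are the *cells*. A spline of degree $d$ is a function which is a polynomial of degree at most $d$ on each cell and has $d-1$ continuous derivatives.

There is exactly one spline $S$ of degree $2r-1$ with given values at the knots and given *end values* $S^{(\nu)}(0)$, $S^{(\nu)}(1)$, $1\le\nu\le r-1$. When all these data are taken from a function $G$, we denote the spline by $\mathcal SG$.

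Let $\hat F_n$ be the spline of degree $2r-1$ with $\hat F_n(s_j)=j\delta$, and let

$$\hat f_n=\hat F_n',\qquad R=\sup_{f\in\mathcal F}E(\hat f_n(x)-f(x))^2 .$$

We consider two conditions on the end values of $\hat F_n$.

**(E1)** Each end value is either zero or equal to the corresponding derivative of $F$. The second choice is allowed only for $\nu\le m$.

**(E2)** The end values are bounded in absolute value by $A(\min_jh_j)^{-A}$, for some constant $A$.

The case $r=2$ with true end values is the one analyzed in [12]. Condition (E2) includes (E1), by Lemma 3 below. It also includes end values obtained, as proposed in [12], by differentiating a polynomial of fixed degree which interpolates at the first or last few knots.

The letters $c,C$ denote positive constants which may change from line to line. They, and the thresholds $k_0,N_0$, depend only on $x,m,p,M,r,A$. We always assume $N\ge N_0$. Put

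$$\rho=\tfrac14\min(x,1-x),\qquad b=\min(\beta,2r),\qquad \eta=\delta^{1/(\beta+1)},\qquad \tau=\delta^{1/(b+1)} .$$

We take $N_0$ so large that $\tau\le\eta\le\rho/2$. By (1.2),

$$\delta^\gamma=\max(\delta\eta^{-\sigma},\ \delta/\tau).\tag{2.1}$$

## 3. Upper Bounds for $E(\hat f_n(x)-f(x))^2$

We begin with a deterministic lemma, valid for arbitrary knots. Part i) is a local counterpart of the result of [11].

**Lemma 1.** Let $I_i$ be any cell, and let $J$ be a union of $\sigma$ consecutive cells, one of which is $I_i$. Let $H$ be the length of $J$. There is a $q\in(0,1)$, depending only on $r$, such that the following hold for $u\in I_i$.

i) If $r\ge2$ and $G\in W_1^{(r)}$, then

$$|(\mathcal SG-G)'(u)|\le CH^{\sigma-1}\sum_jq^{|i-j|}\int_{I_j}|G^{(r)}| .\tag{3.1}$$

ii) Let $r\ge1$, let $S$ be a spline of degree $2r-1$, and let $d_j=S(s_j)-S(s_{j-1})$. Put $D_j=|d_j|$ for $1<j<N$, and

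$$D_1=|d_1|+\sum_{\nu=1}^{r-1}h_1^\nu|S^{(\nu)}(0)|,\qquad D_N=|d_N|+\sum_{\nu=1}^{r-1}h_N^\nu|S^{(\nu)}(1)| .$$

Then

$$|S'(u)|\le CH^{\sigma-1}\sum_jq^{|i-j|}D_jh_j^{-\sigma}.\tag{3.2}$$

**Proof:** Let $P$ be the $\mathcal L_2$ projection onto the splines of degree $r-1$. Lemma 2.1 of [9] states that its kernel satisfies

$$|P(u,\xi)|\le Cq^{|j'-j|}\,|\mathrm{conv}(I_{j'}\cup I_j)|^{-1},\qquad u\in I_{j'},\ \xi\in I_j,\tag{3.3}$$

where $C$ and $q<1$ depend only on $r$.

Let $V=\mathcal SG-G$, and let $v$ be a spline of degree $r-1$. Integration by parts gives

$$\int V^{(r)}v=\pm\int V'v^{(r-1)}=0,$$

because $v^{(r-1)}$ is constant on cells and $V$ vanishes at the knots. Hence $(\mathcal SG)^{(r)}=PG^{(r)}$. Integrating (3.3) over the cells of $J$, we get

$$\int_J|V^{(r)}|\le C\sum_jq^{|i-j|}\int_{I_j}|G^{(r)}| .$$

Now $V$ has $r$ zeros in $J$, so each of $V',\dots,V^{(r-1)}$ has a zero there. Therefore $\sup_J|V'|\le H^{r-2}\int_J|V^{(r)}|$, and i) follows.

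Part ii) is obvious for $r=1$. For $r\ge2$, define $G$ on each cell by Hermite interpolation of degree $2r-1$, as follows. It has the knot values and end values of $S$, and its derivatives of orders $1,\dots,r-1$ vanish at the interior knots. By scaling, $|G^{(\nu)}|\le CD_jh_j^{-\nu}$ on $I_j$ for $1\le\nu\le r$. Since $S=\mathcal SG$ and $h_i\le H$, (3.1) gives (3.2). ∎

From now on $i$ is the random index with $x\in I_i$. Put $U_j=F(s_j)$ and $\mu_j=U_j-U_{j-1}$. For every $f$, the vector $(\mu_1,\dots,\mu_N)$ has the Dirichlet distribution with all parameters equal to $k$.

Let $X=\mu_1/\delta$. Multiplying $X$ by an independent gamma variable of shape $Nk$ and mean one gives a gamma variable $Y$ of shape $k$ and mean one. So $E\phi(X)\le E\phi(Y)$ for convex $\phi$. It follows that, for $s>0$,

$$EX^s\le C_s,\qquad EX^{-s}\le C_s\ \text{ if }k\ge2s,\qquad E(X-1)^8\le Ck^{-4}.\tag{3.4}$$

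We measure the irregularity of the masses near $x$ by

$$W=\max_j\frac{\max(\mu_j/\delta,\ \delta/\mu_j)}{(1+|i-j|)^2},\qquad Z=\max_j\frac{|\mu_j/\delta-1|}{(1+|i-j|)^2}.$$

**Lemma 2.** $EZ^4\le Ck^{-2}$. If $s\ge1$ and $k\ge2s$, then $EW^s\le C_s$.

**Proof:** We show that for every integer $l$ and every $\phi\ge0$,

$$E[\phi(\mu_{i+l}/\delta);\ 1\le i+l\le N]\le2E[(1+X)\phi(X)].\tag{3.5}$$

The lemma then follows from (3.4), on bounding maxima by sums.

Let $w=F(x)$. Up to a null set, $\{i=j\}=\{U_{j-1}\le w\le U_j\}$, and this event depends only on $\mu_1,\dots,\mu_j$. If $l>0$, exchange $\mu_{j+l}$ with $\mu_N$ and sum over $j$. The left side of (3.5) is then at most $E\phi(X)$. The case $l<0$ is symmetric.

Let $l=0$. The term $j=N$ is at most $E\phi(X)$. In the other terms exchange $\mu_j$ with $\mu_N$. Their sum becomes $E[\phi(\mu_N/\delta)K]$, where $K$ counts those of $U_0,\dots,U_{N-2}$ which lie in $[w-\mu_N,w]$. Given $\mu_N=t$, the variables $U_1,\dots,U_{N-2}$ are every $k$th order statistic of $n-k$ uniform points on $[0,1-t]$. At least $(K-1)k$ of these points lie in $[w-t,w]$. Thus

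$$E(K\mid\mu_N=t)\le1+N\min\Big(1,\frac t{1-t}\Big)\le1+\frac{2t}\delta,$$

and (3.5) follows. ∎

**Lemma 3.** Let $f\in\mathcal F$, let $I\subset[0,1]$ be an interval of length $t$, and let $K\ge1$. If $u\in[0,1]$ is within distance $Kt$ of $I$, then

$$t^\nu|f^{(\nu)}(u)|\le CK^m\Big(\frac1t\int_If+t^\beta\Big),\qquad 0\le\nu\le m-1.\tag{3.6}$$

In particular $f,\dots,f^{(m-1)}$ are bounded by $C$. The Taylor polynomial $T_y$ of $f$ at $y$, of degree $\lceil b\rceil-1$, satisfies

$$|f(u)-T_y(u)|\le C|u-y|^b.\tag{3.7}$$

**Proof:** Let $T$ be the Taylor polynomial of degree $m-1$ at a point $y\in I$. Hölder's inequality gives

$$|f^{(\nu)}(u)-T^{(\nu)}(u)|\le M|u-y|^{\beta-\nu}.$$

Since $f\ge0$, we have $\int_I|T|\le\int_If+Mt^{\beta+1}$. By equivalence of norms on polynomials, $t^\nu|T^{(\nu)}(u)|\le CK^mt^{-1}\int_I|T|$. This proves (3.6), and $I=[0,1]$ gives the uniform bounds. Finally, (3.7) follows from the remainder bound above if $\lceil b\rceil=m$, and from the boundedness of $f^{(\lceil b\rceil)}$ otherwise. ∎

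When a cell $I_j$ is under discussion, we put $l=|i-j|$ and write

$$y_1\preceq y_2\quad\text{for}\quad y_1\le C\,[W(1+l)]^C\,y_2 .$$

The extra factor is harmless in (3.2). Indeed, if $y_j\preceq y$ for each $j$, then $\sum_jq^{|i-j|}y_j\le CW^Cy$.

Call an index $j'$ *near* if $|j'-i|\le l+2r$. For such indices $\mu_{j'}\preceq\delta\preceq\mu_{j'}$. Put $\bar h_j=\min(h_j,\eta)$. The next lemma says that the mesh cannot change abruptly at scales below $\eta$.

**Lemma 4.** If $j'$ and $j''$ are near, then

$$\bar h_{j''}\preceq\bar h_{j'},\tag{3.8}$$

$$\sup_{I_{j'}}|f^{(\nu)}|\preceq\delta\,\bar h_{j'}^{-\nu-1},\qquad0\le\nu\le m-1.\tag{3.9}$$

**Proof:** Note that $t^\beta\le\delta/t$ for $t\le\eta$. So (3.9) follows by applying (3.6) to the subintervals of $I_{j'}$ of length $\bar h_{j'}$.

For (3.8), let $t=\bar h_{j''}$. We may assume $h_{j'}<t$. Go from $I_{j'}$ toward $I_{j''}$ and stop at the first cell of length at least $t$. Let $I$ be its subinterval of length $t$ closest to $I_{j'}$. Every point of $I_{j'}$ is within $|j'-j''|t$ of $I$, so (3.6) gives $\sup_{I_{j'}}f\preceq\delta/t$. Thus $\delta\preceq\mu_{j'}\preceq h_{j'}\delta/t$, which is (3.8). ∎

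Let $\tilde I_j$ be the union of the cells $I_{j'}$ with $|j'-j|\le2r-2$. Let $e_j$ be the error of best uniform approximation of $f$ on $\tilde I_j$ by polynomials of degree at most $2r-2$.

**Lemma 5.** $e_j\preceq\delta/\bar h_j$ and $e_j\preceq\delta/\tau$.

**Proof:** Let $t$ be the length of $\tilde I_j$. Some cell of $\tilde I_j$ has length at least $t/(4r)$, so Lemma 4 gives

$$e_j\le\sup_{\tilde I_j}f\preceq\delta/\bar h_j\preceq\delta/\min(t,\eta).\tag{3.10}$$

This proves the first claim, and the second if $t\ge\tau$.

Suppose $t<\tau$, and take $y\in I_j$. If $b\le2r-1$, then (3.7) gives $e_j\le C\tau^b=C\delta/\tau$. If $|y-x|>\rho$, one of the cells from $I_i$ to $I_j$ has length at least $\rho/(l+1)$. Then $\eta\preceq\bar h_j$ by (3.8), and $e_j\preceq\delta/\eta\le\delta/\tau$.

There remains the case $b>2r-1$, $|y-x|\le\rho$. Here we use the sign of $f$, as in Glaeser's inequality [6]. Write

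$$T_y(u)=\sum_{\nu=0}^{2r-1}\alpha_\nu(u-y)^\nu .$$

By (3.7) and (3.10), $\sup_{\tilde I_j}|T_y|\preceq\delta/t$. Hence $|\alpha_\nu|t^\nu\preceq\delta/t$ for each $\nu$. Both points $y\pm\tau$ lie in $[0,1]$, and $f$ is nonnegative at both. Since $2r-1$ is odd,

$$|\alpha_{2r-1}|\tau^{2r-1}\le\sum_{\nu\le2r-2}|\alpha_\nu|\tau^\nu+C\tau^b\preceq\frac\delta t\Big(\frac\tau t\Big)^{2r-2}.$$

Therefore $e_j\le|\alpha_{2r-1}|t^{2r-1}+Ct^b\preceq\delta/\tau$. ∎

**Lemma 6.** If (E1) holds and $k\ge k_0$, then $R\le C(k^{-1}+\delta^{2\gamma})$.

**Proof:** By de Boor's quasi-interpolation theorem ([2]; see [5], Chapter 5, Section 4), there is a spline $v$ of degree $2r-2$ with $\sup_{I_j}|f-v|\le Ce_j$ for all $j$. The constant depends only on $r$. We apply (3.2) to $S(u)=\hat F_n(u)-\int_0^uv$.

We have $|d_j|\le|\mu_j-\delta|+Ch_je_j$. Apart from the end values, we must therefore bound

$$y_j=\Big(\frac H{h_j}\Big)^{\sigma-1}\Big(\frac{|\mu_j-\delta|}{h_j}+e_j\Big).$$

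Suppose first that every cell of $J$ has length at most $\eta$. Then $H\preceq h_j$ by (3.8). Also $|\mu_j-\delta|\preceq Z\delta$ and $\delta\preceq\mu_j\le Ch_j$. So Lemma 5 gives $y_j\preceq Z+\delta/\tau$.

Suppose instead that some cell of $J$ is longer than $\eta$. Then $\eta\preceq\bar h_j$ by (3.8). Since $H\le1$, $|\mu_j-\delta|\preceq\delta$ and $e_j\preceq\delta/\bar h_j$, we get $y_j\preceq\delta\eta^{-\sigma}$.

Now take $j=1$ and $1\le\nu\le r-1$. By (E1) and (3.9), $|\hat F_n^{(\nu)}(0)|\preceq\delta\bar h_1^{-\nu}$. By Markov's inequality for polynomials and (3.10),

$$|v^{(\nu-1)}(0)|\le Ch_1^{1-\nu}\sup_{I_1}|v|\preceq\delta\bar h_1^{-\nu}.$$

One of $I_1,\dots,I_i$ has length at least $x/i$, so $\eta\preceq\bar h_1$ by (3.8). As $\nu\le\sigma$,

$$H^{\sigma-1}h_1^{\nu-\sigma}|S^{(\nu)}(0)|\preceq\delta\bar h_1^{-\sigma}\preceq\delta\eta^{-\sigma}.$$

The end values at 1 are treated in the same way.

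Summing in (3.2), adding $|v(x)-f(x)|\le Ce_i$, and using (2.1), we obtain

$$|\hat f_n(x)-f(x)|\le CW^C(Z+\delta^\gamma).$$

Lemma 2 and the Cauchy–Schwarz inequality complete the proof. ∎

## 4. Lower Bounds for $E(\hat f_n(x)-f(x))^2$

In the lemmas of this section only (E2) is assumed. All our examples have the same form. Fix $C^\infty$ densities $f_-$ and $f_+$, supported in $[x-3\rho,x-2\rho]$ and $[x+2\rho,x+3\rho]$ respectively. We assume that

$$M\ge M_0=1+\|f_-^{(m)}\|_p+\|f_+^{(m)}\|_p .\tag{4.1}$$

Call $g\in W_p^{(m)}$ *admissible* if it is nonnegative, symmetric about $x$, supported in $[x-2\rho,x+2\rho]$, and satisfies $\|g^{(m)}\|_p\le1$ and $\int g\le1/4$. For admissible $g$ and $3/8\le w\le5/8$, let

$$f=g+\Big(w-\tfrac12\int g\Big)f_-+\Big(1-w-\tfrac12\int g\Big)f_+ .\tag{4.2}$$

Then $f\in\mathcal F$, $f$ is supported in $[\rho,1-\rho]$, and $F(x)=w$. Also $1/4\le F\le3/4$ on $[x-2\rho,x+2\rho]$.

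Let $\Omega$ be the event that $N^{-5}\le\mu_j\le N^{-1/2}$ for all $j$. By (3.4), for every $k\ge1$,

$$\Pr(\Omega^c)\le N\cdot N^{-2}(EX^{-1/2}+EX^4)\le C/N .$$

On $\Omega$ we have $h_j\ge cN^{-5}$, so the end values of $\hat F_n$ are at most $CN^C$. If $1/4\le F(x)\le3/4$, then on $\Omega$ both $i$ and $N+1-i$ are at least $\sqrt N/4$.

We write $\omega$ for any quantity of the form $CN^Cq^{c\sqrt N}$. It tends to zero faster than every power of $\delta$. On $\Omega$, the terms of (3.2) with $|i-j|\ge c\sqrt N$ and $D_j\le CN^C$ contribute at most $\omega$.

**Lemma 7.** Let $g$ be admissible, and let $f$ be given by (4.2).

i) Let $B\subset[x-2\rho,x+2\rho]$ be an interval containing $x$, with $\int_Bg\le\epsilon\delta$. Then $w$ can be chosen so that $B$ contains a knot with probability at most $8\epsilon$.

ii) For every $w$, and every $y$ with $|y-x|\le\rho/2$,

$$E[(\hat f_n(y)-f(y))^2;\ \Omega]\le2R+\omega.\tag{4.3}$$

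**Proof:** If $s_j\in B$, then $0<j<N$ and $|U_j-w|\le\epsilon\delta$. The law of the $U_j$ does not depend on $w$, and

$$\int_{3/8}^{5/8}\sum_{0<j<N}\Pr\{|U_j-w|\le\epsilon\delta\}\,dw\le2\epsilon .$$

This proves i).

For ii), add $\theta=x-y$ to every observation. The new sample comes from $f(\cdot-\theta)\in\mathcal F$ and has the same masses $\mu_j$. Let $\hat F_n^*$ be its spline. Continue the first and last polynomial pieces of $\hat F_n$ beyond $[0,1]$, and put

$$S(u)=\hat F_n^*(u)-\hat F_n(u-\theta).$$

This is a spline on the new knots, with $D_j=0$ for $1<j<N$.

On $\Omega$, (3.2) applied to each cell gives $\sup|\hat f_n|\le CN^C$. The first and last cells of the old sample have length at least $\rho$. So the coefficients of the two continued pieces are at most $CN^C$, and hence $D_1,D_N\le CN^C$. Now (3.2) gives $|S'(x)|\le\omega$ on $\Omega$. The new density takes the value $f(y)$ at $x$, and (4.3) follows. ∎

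Fix an even $C^\infty$ function $\psi$ with $0\le\psi\le1$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$.

**Lemma 8.** For every $k\ge1$, $R\ge c(k^{-1}+\delta^2/\tau^2)$.

**Proof:** Let $\kappa\le1/32$ be a small positive constant, and put

$$g(u)=\begin{cases}\kappa(u-x)^{2r}\,\psi((u-x)/\rho),&\beta\ge2r,\\[2pt] \kappa\tau^{\beta-2r}(u-x)^{2r}\,\psi((u-x)/\tau),&\beta<2r.\end{cases}$$

In both cases $\|g^{(m)}\|_p\le C\kappa$ and $\int g\le C\kappa$, so $g$ is admissible. On $B=[x-\tau,x+\tau]$,

$$g(u)=\kappa\,\frac\delta\tau\Big(\frac{u-x}\tau\Big)^{2r},\qquad\text{so that}\quad\int_Bg\le\kappa\delta .$$

Choose $w$ by Lemma 7 i). With probability at least $1/2$, the event $\Omega$ occurs and $B$ contains no knot. Then $\hat f_n$ is a polynomial of degree at most $2r-2$ on $B$. By scaling, the average of $(\hat f_n-f)^2$ over $B$ is at least $c\delta^2/\tau^2$. Averaging (4.3) over $B$, and using $\omega=o(\delta^2)$, we get

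$$R\ge c\delta^2/\tau^2.\tag{4.4}$$

Next take $g(u)=\kappa\psi((u-x)/\rho)$, $w=1/2$ and $B=[x-\rho/2,x+\rho/2]$. Write $X_j=\mu_j/\delta$. If $I_j\subset B$, then $h_j=\mu_j/\kappa$, and the Cauchy–Schwarz inequality gives

$$\int_{I_j}(\hat f_n-f)^2\ge\frac{(\mu_j-\delta)^2}{h_j}=\kappa\delta\frac{(X_j-1)^2}{X_j}\ge\frac{\kappa\delta}2\min\{(X_j-1)^2,1\}.$$

We have $E(X_j-1)^2=(N-1)/(Nk+1)\ge1/(3k)$. By (3.4) and the Paley–Zygmund inequality, $(X_j-1)^2\ge1/(6k)$ with probability at least $c$.

At least $cN$ indices satisfy $|j\delta-1/2|\le\kappa\rho/4$. For each of these, Chebyshev's inequality for $U_{j-1}$ and $U_j$ shows that $I_j\subset B$ with probability at least $1-C/N$. Summing over these indices,

$$E\Big[\int_B(\hat f_n-f)^2;\ \Omega\Big]\ge c/k .$$

So $2R+\omega\ge c/k$ by (4.3). By (4.4), $\omega\le R$ for $N\ge N_0$, and the lemma follows. ∎

We come to the bound which penalizes high degree. Let $r\ge2$, so that $\sigma=r-1$. Put

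$$Q(u)=(u-x)\big((u-x)^2-\rho^2\big)^\sigma,\qquad z=z(u)=\max(|u-x|-\rho,\ 0).$$

The polynomial $Q$ has degree $2r-1$, so $\mathcal SQ=Q$. Its derivative is symmetric about $x$, and $|Q'(x)|=\rho^{2\sigma}$. At the points of $[0,1]$ where $z>0$,

$$Q'\ge cz^{\sigma-1},\qquad|Q^{(\nu)}|\le Cz^{\sigma-\nu}\quad(\nu\ge0).\tag{4.5}$$

We shall make $f$ vanish on the gap $\{z=0\}$, and make it agree with a multiple of $Q'$ on a large but fixed number of cells on either side.

**Lemma 9.** If $r\ge2$ and $k\ge k_0$, then $R\ge c\,\delta^2\eta^{-2\sigma}$.

**Proof:** Let $L\ge4$ be a large number. It will be fixed at the end, and $k_0,N_0$ will be chosen after it. Until then, $c$ and $C$ do not depend on $L$. Put

$$a=L^{1/2-\sigma}\delta\eta^{-\sigma},\qquad g=aQ'\,\Big[\psi\Big(\frac z{L\eta}\Big)-\psi\Big(\frac z\eta\Big)\Big].$$

The bracket lies in $[0,1]$ and vanishes unless $\eta\le z\le2L\eta$. It equals one on the two intervals where $2\eta\le z\le L\eta$. Its $\nu$th derivative is bounded by $Cz^{-\nu}$ for $\nu\le m$.

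By (4.5), $|g^{(m)}|\le Ca(L\eta)^{\sigma-1}z^{-m}$ on the support of $g$. Since $mp>1$,

$$\|g^{(m)}\|_p\le Ca(L\eta)^{\sigma-1}\eta^{-\beta}=CL^{-1/2}.$$

Again by (4.5),

$$\int g\le CL^{1/2}\delta,\qquad\int_{z\le2\eta}g\le CL^{-1/2}\delta,\qquad\int_{2\eta\le z\le L\eta}g\ge cL^{1/2}\delta.\tag{4.6}$$

Thus $g$ is admissible if $L$, and then $N_0$, are large. Choose $w$ by Lemma 7 i), with $B=\{z\le2\eta\}$.

By Lemma 2 there is a constant $C_1$ such that the following all hold with probability at least $1/2$:

$$\Omega\text{ occurs},\qquad B\text{ contains no knot},\qquad W\le C_1,\qquad Z\le C_1k^{-1/2}.$$

We work on this event. Then $I_i\supset B$, so $h_i\ge2\rho$, and (3.8) gives

$$h_j\ge c\eta(1+|i-j|)^{-C}\qquad\text{for all }j.\tag{4.7}$$

The cells with $|i-j|\le l$ have total mass at most $2C_1(1+l)^3\delta$. Compare this with the last bound in (4.6), half of whose mass lies on each side of $x$. For large $L$ we find an integer $l_0\ge cL^{1/6}$ such that all cells with $|i-j|\le l_0$ lie in $\{z\le L\eta\}$. On each of these cells except $I_i$, we have $f=aQ'$.

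Let $G=aQ\,\psi(z/(L\eta))$, and write

$$\hat F_n-aQ=\mathcal S(G-aQ)+(\hat F_n-\mathcal SG).\tag{4.8}$$

The function $G-aQ$ vanishes where $z\le L\eta$. By (4.5), its $r$th derivative is bounded by $Ca/(L\eta)$ where $L\eta\le z\le2L\eta$. Elsewhere that derivative is bounded by $Ca$. Its $\mathcal L_1$ norm is therefore at most $Ca$, and (3.1) gives

$$|(\mathcal S(G-aQ))'(x)|\le Caq^{l_0}.\tag{4.9}$$

To the second term of (4.8) we apply (3.2), with $H\le1$. No knot lies in the gap, and outside the gap $|G|\le Ca(L\eta)^\sigma=CL^{1/2}\delta$. Hence

$$|d_j|\le CL^{1/2}\delta\qquad\text{for all }j.$$

For $0<|i-j|\le l_0$ we have $G'=f$ on $I_j$, and so

$$|d_j|=|\delta-\mu_j|\le C_1(1+|i-j|)^2\delta k^{-1/2}.$$

The end values are those of $\hat F_n$, and they contribute at most $\omega$. Using $h_i\ge2\rho$ for $j=i$, and (4.7) for the other $j$, we obtain

$$|(\hat F_n-\mathcal SG)'(x)|\le CL^{1/2}\delta+C\delta\eta^{-\sigma}\Big(k^{-1/2}+L^{1/2}\sum_{l>l_0}l^Cq^l\Big)+\omega.\tag{4.10}$$

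Together, (4.8), (4.9) and (4.10) give

$$\frac{|\hat f_n(x)-aQ'(x)|}a\le CL^\sigma\sum_{l\ge cL^{1/6}}l^Cq^l+CL^\sigma\big(\eta^\sigma+k^{-1/2}+\omega\big).$$

Fix $L$ so that the first term is at most $\rho^{2\sigma}/4$. Then choose $k_0$ and $N_0$ so that the second is also at most $\rho^{2\sigma}/4$. With probability at least $1/2$ we now have $|\hat f_n(x)|\ge a\rho^{2\sigma}/2$, whereas $f(x)=0$. ∎

The density in Lemma 9 changes with $n$. The same polynomial gives an example which does not.

**Example.** Let $r\ge3$. There are a constant $a>0$ and a density $f\in W_\infty^{(r-2)}$, vanishing on $[x-\rho,x+\rho]$, with the following property. If (E2) holds, $k\to\infty$ and $k/n\to0$, then

$$\sup_{|u-x|\le\rho}|\hat f_n(u)-aQ'(u)|\to0\quad\text{in probability.}$$

**Proof:** Take $m=r-2$, $p=\infty$ and $M=M_0$, so that $\delta\eta^{-\sigma}=1$. Let $g=0$ on the gap, and $g=aQ'\psi(2z/\rho)$ outside it. Since $Q'$ has zeros of order $r-2$ at $x\pm\rho$, this $g$ is admissible for a small fixed $a$. Take $w=1/2$ in (4.2).

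Then $F=1/2+aQ$ where $\rho\le|u-x|\le3\rho/2$, and almost surely no knot lies in the gap. On $\Omega$, the spline $\hat F_n-aQ$ therefore has $d_j=\delta-\mu_j$ for all $|i-j|\le c\sqrt N$, including $j=i$. Also $\eta\preceq h_j$, by (3.8). So (3.2) gives

$$\sup_{I_i}|\hat f_n-aQ'|\le CW^CZ+\omega\quad\text{on }\Omega .$$

The cell $I_i$ contains the gap, and Lemma 2 finishes the proof. ∎

For quintic splines this density is Lipschitz. The limit of the estimate on the gap is $a((u-x)^2-\rho^2)(5(u-x)^2-\rho^2)$, which has a positive local maximum at $x$.

We can now state the main result.

**Theorem:** Let $0<x<1$, $r\ge1$ and $\beta=m-1/p>0$, and let $M$ satisfy (4.1). Let $\gamma$ be given by (1.2). There are positive constants $c,C,k_0,N_0$ such that the following hold whenever $n+1=Nk$ and $N\ge N_0$.

i) Under (E2), $R\ge c$ if $k<k_0$, and

$$R\ge c\Big[\frac1k+\Big(\frac kn\Big)^{2\gamma}\Big]\qquad\text{if }k\ge k_0 .$$

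ii) Under (E1), we have in addition

$$R\le C\Big[\frac1k+\Big(\frac kn\Big)^{2\gamma}\Big]\qquad\text{if }k\ge k_0 .$$

**Proof:** Part ii) is Lemma 6. Part i) follows from (2.1) and Lemmas 8 and 9. Lemma 9 is not needed for $r=1$, since then $\delta\eta^{-\sigma}\le\delta/\tau$. ∎

It remains to choose $k$ and the degree.

**Corollary:** Assume the hypotheses of the Theorem and (E1), and consider nonrandom $k=o(n)$.

i) If $\beta\le r-2$, then $R$ is bounded away from zero for large $n$, whatever the choice of $k$.

ii) If $\beta>r-2$, the smallest possible order of $R$ is $n^{-2\gamma/(2\gamma+1)}$. It is attained when $k$ has the order $n^{2\gamma/(2\gamma+1)}$. The exponent $2\gamma/(2\gamma+1)$ is smaller than both $2/3$ and $2\beta/(2\beta+1)$.

iii) Among odd degrees, degree 3 gives the largest exponent when $\beta\le9$. It is strictly better than every higher odd degree when $\beta<9$. An odd degree $d\ge5$ gives the largest exponent exactly when

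$$\frac{d(d-1)}2\le\beta+1\le\frac{(d+1)(d+2)}2 .$$

In particular, the best odd degree is $\sqrt{2\beta}+O(1)$.

**Proof:** We have $\gamma\le0$ exactly when $\beta\le r-2$, and always $\gamma\le\beta/(\beta+1)<\min(1,\beta)$. Parts i) and ii) follow on minimizing the bounds of the Theorem over $k$.

For iii), write $\gamma_r$ for $\gamma$. By (1.2), $\gamma_1\le\gamma_2$. For $r\ge2$, the difference $\gamma_{r+1}-\gamma_r$ has the sign of

$$\frac1{2r+1}-\frac r{\beta+1},$$

that is, the sign of $\beta+1-r(2r+1)$. Putting $d=2r-1$ gives the assertion. ∎
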